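# A short proof of the causal limit for doubly nonlinear equations with convex potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akagi and Stefanelli [*SIAM J. Math. Anal.*, 46 (2014), pp. 1922–1945] proved that minimizers of *weighted energy-dissipation* (WED) functionals converge, along a subsequence, to solutions of a class of doubly nonlinear equations. The setting is that of two convex potentials of polynomial growth on a compactly embedded pair of reflexive Banach spaces. We give a short, self-contained proof of their theorem. All estimates and the identification of the limit follow from one inequality, obtained by mollifying test functions in time at the scale of the exponential weight. Neither a regularization nor a penalization of the functional is needed. The proof also dispenses with the differentiability of the dual dissipation potential and, for initial data of finite energy, with the coercivity of the potential under the time derivative. In particular, it applies to the Hele-Shaw problem.

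**Key words.** doubly nonlinear equations, weighted energy-dissipation functionals, causal limit, time mollification

**AMS subject classifications.** 58E30, 47J35, 35K92

## 1. Introduction

The subject of this note is the approximation by convex minimization of evolution equations modeled on

$$(\alpha(u))_t-\operatorname{div}\beta(\nabla u)\ni f, \tag{1.1}$$

where $\alpha$ and $\beta$ are subdifferentials of convex functions. The Stefan problem, the porous medium equation, and the Hele-Shaw problem all have this form; see Visintin [21]. Classical existence results are due, among others, to Grange and Mignot [13], DiBenedetto and Showalter [11], and Alt and Luckhaus [6].

Akagi and Stefanelli [5] write (1.1) abstractly as $v'+\partial\varphi(u)\ni f$, $v\in\partial\psi(u)$, and eliminate $u$ by duality. Allowing for a second forcing term $g$, they arrive at

$$-\partial\varphi^*(f-v')+\partial\psi^*(v)\ni g,\qquad v(0)=v_0. \tag{1.2}$$

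With this problem they associate the WED functionals

$$W_\varepsilon(v)=\int_0^T\frac{e^{-t/\varepsilon}}{\varepsilon}\Big(\varepsilon\varphi^*(f-v')+\psi^*(v)-\langle v,g\rangle\Big)\,\mathrm dt .$$

Their main result [5, Theorem 2.4] is the *causal limit*: under growth and compactness assumptions recalled in Remark 2.5, minimizers of $W_\varepsilon$ converge to a solution of (1.2) along a sequence $\varepsilon_n\to0$.

Most of the work in [5] goes into justifying the Euler–Lagrange equation and the energy estimates. The functional is penalized in order to single out a minimizer, and $\psi^*$ is replaced by its Moreau–Yosida regularization. The regularization is then removed by means of separate a priori estimates, an integration by parts formula from [4], monotonicity arguments, and $\Gamma$-convergence.

Our aim is to show that all of these steps can be omitted. Because of the exponential weight, the first variation of the dissipation term involves a variation $w$ only through $w+\varepsilon w'$. The inverse of $1+\varepsilon\,\mathrm d/\mathrm dt$ is an average in time, so it interacts with $\psi^*$ through Jensen's inequality. Combining these two facts gives inequality (3.4) below, in which the test function $z$ needs no time derivative and no initial condition. The choice $z=v_\varepsilon$ gives the energy estimate, the choice $z=v_0$ gives compactness, and a fixed $z$ gives the limit equation.

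The WED method was used by Ilmanen [14] for mean curvature flow and was developed for Hilbert-space gradient flows by Mielke and Stefanelli [16]. Doubly nonlinear flows are treated in [4, 5], on the half line in [3], and with nonconvex energies and nonpotential perturbations in [2]. The last paper imports the Euler–Lagrange equation and the energy inequalities from [4, 5]. Moreau–Yosida regularization is also the route taken for doubly nonlinear wave equations in [1].

The closest antecedent of our argument is the work of Bögelein, Duzaar, and Marcellini [7, 8] on problems with quadratic dissipation; see also [18]. We borrow from this line of work the variations proportional to $e^{t/\varepsilon}$ and the use of exponential time mollification together with Jensen's inequality. The mollification itself is classical [15]. Our last step is the usual energy argument for doubly nonlinear equations, as in [10]. What we add is the choice of the mollification scale *equal* to $\varepsilon$. It produces an exact cancellation, which lets us treat a nonquadratic, nonsmooth dissipation and a rough forcing term $f$ in a few lines.

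Section 2 contains the assumptions and the statements. The basic inequality is proved in section 3 and the causal limit in section 4. Sections 5 and 6, which are not used in the proof, recover the Euler–Lagrange equation and discuss nonlinear diffusion.

We finally mention two other variational existence theories: the nonlinear minimizing movements of [9], and the direct method of Pinzi, Riva, and Savaré [17], which is based on De Giorgi's energy-dissipation principle. They construct solutions by other means than the minimization of $W_\varepsilon$.

## 2. Assumptions and main results

### 2.1. Convex analysis preliminaries

Let $E$ be a reflexive Banach space and let $\phi:E\to(-\infty,\infty]$ be proper, convex, and lower semicontinuous. We write $D(\phi)$, $\partial\phi$, and $\phi^*$ for its effective domain, subdifferential, and conjugate. Fenchel's inequality states that

$$\phi(a)+\phi^*(b)\ge\langle b,a\rangle,\quad\text{with equality iff } b\in\partial\phi(a)\text{ iff }a\in\partial\phi^*(b). \tag{2.1}$$

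If $\phi$ is bounded below, then $z\mapsto\int_0^T\phi(z)\,\mathrm dt$ is convex and, by Fatou's lemma, lower semicontinuous on $L^q(0,T;E)$, $1<q<\infty$. Hence it is weakly lower semicontinuous. The same holds with a positive continuous weight.

We use the Moreau–Rockafellar *sum rule* [19] in the following form. *Let $J:E\to\mathbb R$ be convex and continuous, let $I:E\to(-\infty,\infty]$ be convex and proper, and let $k$ minimize $J+I$. Then there is $\zeta\in\partial I(k)$ with $-\zeta\in\partial J(k)$.*

We also need a standard way of passing from integral to pointwise inequalities.

**Lemma 2.1** (localization). *Let $a\in L^1(0,T;E)$ and $b\in L^1(0,T;E^*)$ be such that $\phi(a)$ and $\langle b,a\rangle$ are integrable, and let $\rho\in C([0,T])$ be positive. Suppose that*

$$\int_0^T\rho\,\big(\phi(z)-\phi(a)-\langle b,z-a\rangle\big)\,\mathrm dt\ge0$$

*whenever $z$ equals a constant $w\in D(\phi)$ on an interval and equals $a$ elsewhere. Then $b\in\partial\phi(a)$ a.e. in $(0,T)$.*

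*Proof.* Let $t$ be a common Lebesgue point of $\rho\phi(a)$, $\rho\langle b,a\rangle$, and $\rho b$. Take the interval $(t,t+h)$, divide by $h$, and let $h\to0$. This gives $\phi(w)-\phi(a(t))\ge\langle b(t),w-a(t)\rangle$ for every $w\in D(\phi)$. ∎

Below, $c$ and $C$ denote positive constants that depend only on the data and may change from line to line.

### 2.2. Variational formulations

Let $X\subset V$ be real reflexive Banach spaces with dense and continuous embedding, so that $V^*\subset X^*$. Both duality pairings are denoted by $\langle\cdot,\cdot\rangle$. Fix $T>0$ and $m,p\in(1,\infty)$, with conjugate exponents $m',p'$, and set

$$\mathcal L:=L^{m'}(0,T;X^*),\qquad \mathcal L^*=L^m(0,T;X).$$

Let $\varphi:X\to[0,\infty)$ and $\psi:V\to[0,\infty)$ be convex and lower semicontinuous.

**Definition 2.2** (strong solution). A function $v\in W^{1,m'}(0,T;X^*)\cap L^{p'}(0,T;V^*)$ is a *strong solution* of (1.2) if $v(0)=v_0$ and there is $\xi\in\mathcal L^*$ such that

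$$\xi\in\partial\varphi^*(f-v'),\qquad \xi+g\in\partial\psi^*(v)\qquad\text{a.e. in }(0,T). \tag{2.2}$$

When $g=0$, (2.1) shows that (2.2) is equivalent to $v'+\partial\varphi(u)\ni f$, $v\in\partial\psi(u)$, with $u=\xi$.

### 2.3. Main results

We work under the following assumptions.

- **(H0)** $X$ is densely and compactly embedded in $V$.
- **(H1)** $c|u|_X^m-C\le\varphi(u)\le C(|u|_X^m+1)$ for all $u\in X$.
- **(H2)** $\psi(u)\le C(|u|_V^p+1)$ for all $u\in V$.
- **(H3)** $f\in\mathcal L$, $g\in\mathcal L^*$, and $v_0\in D(\psi^*)\subset V^*$.

Conjugation reverses inequalities, so (H1) and (H2) give

$$c|w|_{X^*}^{m'}-C\le\varphi^*(w)\le C(|w|_{X^*}^{m'}+1),\qquad \psi^*(w)\ge c|w|_{V^*}^{p'}-C \tag{2.3}$$

for $w\in X^*$ and $w\in V^*$, respectively. We extend $\psi^*$ by $\infty$ on $X^*\setminus V^*$. Its sublevels are closed, convex, and bounded in $V^*$. They are therefore weakly compact in $V^*$ and in $X^*$, so the extension is weakly lower semicontinuous on $X^*$.

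Set

$$\mathcal Z:=\big\{z\in\mathcal L\cap L^{p'}(0,T;V^*):\ \psi^*(z)\in L^1(0,T)\big\}.$$

As in [5], the functional $W_\varepsilon:\mathcal L\to(-\infty,\infty]$ is given by the integral in section 1 if $v\in W^{1,m'}(0,T;X^*)\cap L^{p'}(0,T;V^*)$ and $v(0)=v_0$, and equals $\infty$ otherwise. Thus

$$D(W_\varepsilon)=\big\{v\in W^{1,m'}(0,T;X^*)\cap\mathcal Z:\ v(0)=v_0\big\}.$$

**Proposition 2.3** (existence of minimizers). *Under* (H0)–(H3), *$W_\varepsilon$ has a minimizer for every $\varepsilon>0$.*

*Proof.* The constant $v_0$ belongs to $D(W_\varepsilon)$. Since $v(0)=v_0$, the term containing $g$ grows at most linearly in $\|v'\|_{\mathcal L}$. By (2.3), minimizing sequences are then bounded in $W^{1,m'}(0,T;X^*)\cap L^{p'}(0,T;V^*)$. This space is reflexive, and $W_\varepsilon$ is weakly lower semicontinuous on it. ∎

**Theorem 2.4** (causal limit). *Assume* (H0)–(H3), *and for each $\varepsilon>0$ let $v_\varepsilon$ be any minimizer of $W_\varepsilon$. Every sequence $\varepsilon_n\to0$ has a subsequence along which*

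$$v_{\varepsilon_n}\to v\quad\text{strongly in }C([0,T];X^*)\text{ and weakly in }W^{1,m'}(0,T;X^*)\cap L^{p'}(0,T;V^*),$$

*where $v$ is a strong solution of* (1.2).

**Remark 2.5** (comparison with [5]). Theorem 2.4 contains [5, Theorem 2.4]. Assumptions (A0)–(A3) of that paper require (H0), $f\in\mathcal L$, $g\in\mathcal L^*$, and $v_0\in V^*$. They also require that both $(\phi,E,q)=(\varphi,X,m)$ and $(\phi,E,q)=(\psi,V,p)$ satisfy

$$\phi(u)\ge c|u|_E^q-C,\qquad |b|_{E^*}^{q'}\le C(|u|_E^q+1)\quad\text{for all }u\in E,\ b\in\partial\phi(u).$$

A finite lower semicontinuous convex functional on a Banach space has a subgradient $b$ at every point $u$. Hence $\phi(u)\le\phi(0)+\langle b,u\rangle\le C(|u|_E^q+1)$, which gives (H1) and (H2). The lower bound on $\psi$ makes $\psi^*$ finite on $V^*$, which gives (H3). That bound also shows that $\xi+g\in L^p(0,T;V)$ in (2.2), because $\psi(\xi+g)=\langle v,\xi+g\rangle-\psi^*(v)$ is bounded above by an integrable function.

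The remaining assumptions of [5] are not needed. They are the strict and uniform convexity of norms, the Gâteaux differentiability of $\varphi^*$, and $f\in L^{p'}(0,T;V^*)$.

## 3. Euler–Lagrange inequality

For $z\in\mathcal Z$ define the time mollification

$$[z]_\varepsilon(t):=e^{-t/\varepsilon}v_0+\frac1\varepsilon\int_0^te^{(s-t)/\varepsilon}z(s)\,\mathrm ds . \tag{3.1}$$

It belongs to $W^{1,m'}(0,T;X^*)\cap C([0,T];V^*)$ and solves

$$[z]_\varepsilon+\varepsilon[z]_\varepsilon'=z,\qquad [z]_\varepsilon(0)=v_0. \tag{3.2}$$

The following result is the only consequence of minimality used in the proof of Theorem 2.4.

**Theorem 3.1** (Euler–Lagrange inequality). *Assume* (H0)–(H3) *and let $v_\varepsilon$ minimize $W_\varepsilon$. There is $\xi_\varepsilon\in\mathcal L^*$ with*

$$\xi_\varepsilon\in\partial\varphi^*(f-v_\varepsilon')\quad\text{a.e. in }(0,T) \tag{3.3}$$

*such that, for all $z\in\mathcal Z$,*

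$$\begin{aligned}
&\int_0^T\big(\psi^*(v_\varepsilon)-\psi^*(z)\big)\,\mathrm dt+\varepsilon\big(\psi^*([z]_\varepsilon(T))-\psi^*(v_0)\big)\\
&\qquad\le\int_0^T\Big(\langle v_\varepsilon+\varepsilon v_\varepsilon'-z,\xi_\varepsilon\rangle+\langle v_\varepsilon-[z]_\varepsilon,g\rangle\Big)\,\mathrm dt .
\end{aligned} \tag{3.4}$$

### 3.1. Time mollification

**Lemma 3.2.** *Let $z\in\mathcal Z$.*

(i) *$[z]_\varepsilon\to z$ in $\mathcal L$ as $\varepsilon\to0$. If $z\in D(W_\varepsilon)$, then $\|[z]_\varepsilon'\|_{\mathcal L}\le\|z'\|_{\mathcal L}$.*

(ii) *$[z]_\varepsilon\in D(W_\varepsilon)$ and*

$$\int_0^T\psi^*([z]_\varepsilon)\,\mathrm dt+\varepsilon\psi^*([z]_\varepsilon(T))\le\int_0^T\psi^*(z)\,\mathrm dt+\varepsilon\psi^*(v_0). \tag{3.5}$$

*Proof.* (i) Extend functions by zero outside $(0,T)$. Then $[z]_\varepsilon-v_0$ is the convolution of $z-v_0$ with the approximate identity $\varepsilon^{-1}e^{-t/\varepsilon}\mathbf 1_{\{t>0\}}$, which has mass one. If $z\in D(W_\varepsilon)$, then $z(0)=v_0$, and so $[z]_\varepsilon'$ is the convolution of $z'$ with the same kernel. Both claims follow.

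(ii) Let $\mu$ solve the scalar problem $\mu+\varepsilon\mu'=\psi^*(z)$, $\mu(0)=\psi^*(v_0)$. Thus $\mu$ is given by (3.1) with $\psi^*(z)$ and $\psi^*(v_0)$ in place of $z$ and $v_0$. The weights in (3.1) have total mass one, so Jensen's inequality gives $\psi^*([z]_\varepsilon(t))\le\mu(t)$ for every $t\in[0,T]$. In particular, $[z]_\varepsilon\in D(W_\varepsilon)$. The left-hand side of (3.5) is at most $\int_0^T\mu\,\mathrm dt+\varepsilon\mu(T)$, which equals the right-hand side by the equation for $\mu$. ∎

### 3.2. Proof of Theorem 3.1

A trajectory $y\in W^{1,m'}(0,T;X^*)$ with $y(0)=v_0$ is determined by its derivative, which ranges over all of $\mathcal L$. Write $W_\varepsilon(y)=J(y')+I(y')$, where

$$J(y'):=\int_0^Te^{-t/\varepsilon}\varphi^*(f-y')\,\mathrm dt,\qquad I(y'):=\int_0^T\frac{e^{-t/\varepsilon}}{\varepsilon}\big(\psi^*(y)-\langle y,g\rangle\big)\,\mathrm dt,$$

and $I(y'):=\infty$ if $y\notin\mathcal Z$. Both functionals are convex on $\mathcal L$. By (2.3), $J$ is bounded on bounded sets, hence continuous. The sum rule therefore yields $\xi_\varepsilon\in\mathcal L^*$ with

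$$-e^{-t/\varepsilon}\xi_\varepsilon\in\partial J(v_\varepsilon'),\qquad e^{-t/\varepsilon}\xi_\varepsilon\in\partial I(v_\varepsilon').$$

The first inclusion gives (3.3), by Lemma 2.1 with $a=f-v_\varepsilon'$ and $\rho=e^{-t/\varepsilon}$.

To use the second, let $y\in D(W_\varepsilon)$, and put $w:=y-v_\varepsilon$ and $\theta(t):=e^{(t-T)/\varepsilon}\in(0,1]$. At each time, $\tilde v:=v_\varepsilon+\theta w$ is a convex combination of $v_\varepsilon$ and $y$. Hence $\tilde v\in D(W_\varepsilon)$ and

$$\psi^*(\tilde v)-\psi^*(v_\varepsilon)\le\theta\big(\psi^*(y)-\psi^*(v_\varepsilon)\big),\qquad \tilde v'-v_\varepsilon'=\frac\theta\varepsilon\,(w+\varepsilon w').$$

Insert these relations in

$$\int_0^Te^{-t/\varepsilon}\langle\tilde v'-v_\varepsilon',\xi_\varepsilon\rangle\,\mathrm dt\le I(\tilde v')-I(v_\varepsilon').$$

Every term then carries the factor $\theta e^{-t/\varepsilon}/\varepsilon$, which is constant in time. Cancelling it, we obtain

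$$\int_0^T\Big(\langle w+\varepsilon w',\xi_\varepsilon\rangle+\langle w,g\rangle\Big)\,\mathrm dt\le\int_0^T\big(\psi^*(y)-\psi^*(v_\varepsilon)\big)\,\mathrm dt . \tag{3.6}$$

Now take $y=[z]_\varepsilon$. By (3.2), $w+\varepsilon w'=z-v_\varepsilon-\varepsilon v_\varepsilon'$. Adding (3.5) to (3.6) gives (3.4). ∎

## 4. Causal limit

We now prove Theorem 2.4. We may assume that $\varepsilon\le1$. Set $y_\varepsilon:=[v_\varepsilon]_\varepsilon$.

### 4.1. A priori estimates

Take $z=v_\varepsilon$ in (3.4). Since $v_\varepsilon-y_\varepsilon=\varepsilon y_\varepsilon'$, we may divide by $\varepsilon$ to get

$$\psi^*(y_\varepsilon(T))-\psi^*(v_0)\le\int_0^T\big(\langle v_\varepsilon',\xi_\varepsilon\rangle+\langle y_\varepsilon',g\rangle\big)\,\mathrm dt .$$

By (3.3) and (2.1), $\langle v_\varepsilon',\xi_\varepsilon\rangle=\langle f,\xi_\varepsilon\rangle-\varphi(\xi_\varepsilon)-\varphi^*(f-v_\varepsilon')$. Therefore

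$$\int_0^T\big(\varphi(\xi_\varepsilon)+\varphi^*(f-v_\varepsilon')\big)\,\mathrm dt+\psi^*(y_\varepsilon(T))\le\psi^*(v_0)+\int_0^T\big(\langle f,\xi_\varepsilon\rangle+\langle y_\varepsilon',g\rangle\big)\,\mathrm dt . \tag{4.1}$$

By (H1), (2.3), and Lemma 3.2(i), this implies

$$\|\xi_\varepsilon\|_{\mathcal L^*}^m+\|v_\varepsilon'\|_{\mathcal L}^{m'}\le C\big(1+\|\xi_\varepsilon\|_{\mathcal L^*}+\|v_\varepsilon'\|_{\mathcal L}\big).$$

As $m,m'>1$, the family $\xi_\varepsilon$ is bounded in $\mathcal L^*$, and $v_\varepsilon$ and $y_\varepsilon$ are bounded in $W^{1,m'}(0,T;X^*)$.

Next take $z\equiv v_0$ in (3.4), so that $[z]_\varepsilon\equiv v_0$. The right-hand side is bounded by what we have just proved. Hence $\int_0^T\psi^*(v_\varepsilon)\,\mathrm dt\le C$, and by (2.3) the family $v_\varepsilon$ is bounded in $L^{p'}(0,T;V^*)$.

### 4.2. Convergence as $\varepsilon\to0$

The family $v_\varepsilon$ is relatively compact in $C([0,T];X^*)$ by the usual Aubin–Lions–Simon argument [20], which we recall. We have $|v_\varepsilon(t)-v_\varepsilon(s)|_{X^*}\le C|t-s|^{1/m}$, and every subinterval of length $h$ contains a time $s$ with $|v_\varepsilon(s)|_{V^*}\le Ch^{-1/p'}$. For each small $h$, all values $v_\varepsilon(t)$ thus lie within distance $Ch^{1/m}$ of a fixed ball of $V^*$. That ball is compact in $X^*$ by (H0) and Schauder's theorem. The set of values is therefore totally bounded in $X^*$, and the Arzelà–Ascoli theorem applies.

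Along a subsequence of the given sequence, then, $v_\varepsilon\to v$ in the sense stated in Theorem 2.4, and $\xi_\varepsilon\to\xi$ weakly in $\mathcal L^*$. In particular, $v(0)=v_0$. Since $v_\varepsilon-y_\varepsilon=\varepsilon y_\varepsilon'\to0$ in $\mathcal L$, we also have

$$y_\varepsilon'\to v'\ \text{ weakly in }\mathcal L,\qquad y_\varepsilon(T)\to v(T)\ \text{ weakly in }X^*. \tag{4.2}$$

### 4.3. Identification of the limit

Fix $z\in\mathcal Z$ in (3.4). Both $v_\varepsilon+\varepsilon v_\varepsilon'-z$ and $v_\varepsilon-[z]_\varepsilon$ converge strongly to $v-z$ in $\mathcal L$. Moreover, $\varepsilon\psi^*([z]_\varepsilon(T))\ge-C\varepsilon$. By lower semicontinuity, $v\in\mathcal Z$ and

$$\int_0^T\langle z-v,\xi+g\rangle\,\mathrm dt\le\int_0^T\big(\psi^*(z)-\psi^*(v)\big)\,\mathrm dt\qquad\text{for all }z\in\mathcal Z. \tag{4.3}$$

Lemma 2.1, with $E=V^*$, gives $\xi+g\in\partial\psi^*(v)$ a.e. This is the second inclusion in (2.2).

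For the first inclusion, pass to the limit in (4.1), using (4.2) and weak lower semicontinuity:

$$\int_0^T\big(\varphi(\xi)+\varphi^*(f-v')\big)\,\mathrm dt+\psi^*(v(T))\le\psi^*(v_0)+\int_0^T\big(\langle f,\xi\rangle+\langle v',g\rangle\big)\,\mathrm dt . \tag{4.4}$$

In particular, $\psi^*(v(T))<\infty$. For $0<h<T$, the shifted trajectory $z_h(t):=v(\min\{t+h,T\})$ therefore belongs to $\mathcal Z$, and (4.3) gives

$$\int_0^T\Big\langle\frac{z_h-v}{h},\xi+g\Big\rangle\,\mathrm dt\le\psi^*(v(T))-\frac1h\int_0^h\psi^*(v)\,\mathrm dt .$$

As $h\to0$, $(z_h-v)/h\to v'$ in $\mathcal L$. Also, $\liminf_{t\to0}\psi^*(v(t))\ge\psi^*(v_0)$, because $v$ is continuous in $X^*$. Hence

$$\int_0^T\langle v',\xi+g\rangle\,\mathrm dt\le\psi^*(v(T))-\psi^*(v_0). \tag{4.5}$$

Adding (4.4) and (4.5), we find

$$\int_0^T\Big(\varphi(\xi)+\varphi^*(f-v')-\langle f-v',\xi\rangle\Big)\,\mathrm dt\le0 .$$

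By (2.1) the integrand is nonnegative. It thus vanishes a.e., which means that $\xi\in\partial\varphi^*(f-v')$ a.e. The proof of Theorem 2.4 is complete. ∎

## 5. Euler–Lagrange equation

The proof above does not use the Euler–Lagrange equation. When $\psi$ is coercive, that equation follows quickly from (3.6), so [5, Proposition 2.3] is recovered as well.

**Proposition 5.1.** *Assume* (H0)–(H3) *and $\psi(u)\ge c|u|_V^p-C$ for all $u\in V$. Let $v_\varepsilon$ and $\xi_\varepsilon$ be as in section 3.2. Then $\xi_\varepsilon'\in L^m(0,T;X)+L^p(0,T;V)$, and there is $\eta_\varepsilon\in L^p(0,T;V)$ such that*

$$\varepsilon\xi_\varepsilon'-\xi_\varepsilon+\eta_\varepsilon=g,\quad\eta_\varepsilon\in\partial\psi^*(v_\varepsilon)\quad\text{a.e. in }(0,T),\qquad\xi_\varepsilon(T)=0 .$$

*Proof.* Now $\psi^*(w)\le C(|w|_{V^*}^{p'}+1)$ on $V^*$. The convex functional

$$P(w):=\int_0^T\big(\psi^*(v_\varepsilon+w)-\psi^*(v_\varepsilon)\big)\,\mathrm dt$$

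is therefore bounded on bounded subsets of $L^{p'}(0,T;V^*)$. The left-hand side of (3.6) is linear in $w$ and is dominated by $P$ on the subspace of those $w$ that lie in $W^{1,m'}(0,T;X^*)$ and vanish at $t=0$.

By the Hahn–Banach theorem, it extends to a linear functional on $L^{p'}(0,T;V^*)$ dominated by $P$. This extension is bounded, so it is represented by some $\eta_\varepsilon\in L^p(0,T;V)$. Lemma 2.1 gives $\eta_\varepsilon\in\partial\psi^*(v_\varepsilon)$ a.e.

Choosing $w(t)=\chi(t)a$, with $a\in V^*$, $\chi\in C^1([0,T])$, and $\chi(0)=0$, we get

$$\int_0^T\big(\varepsilon\chi'\xi_\varepsilon+\chi\,(\xi_\varepsilon+g-\eta_\varepsilon)\big)\,\mathrm dt=0\quad\text{in }V.$$

Compactly supported $\chi$ give the equation, and hence the regularity of $\xi_\varepsilon'$. Any $\chi$ with $\chi(T)\neq0$ then gives the final condition. ∎

## 6. Applications to nonlinear diffusion

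Let $\Omega\subset\mathbb R^d$ be a bounded open set and let $1<m<\infty$. Let $1<p<m^*$, where $m^*=dm/(d-m)$ if $m<d$ and $m^*=\infty$ otherwise. Let $\alpha=\partial\widehat\alpha$, with $\widehat\alpha:\mathbb R\to[0,\infty)$ convex and $\widehat\alpha(r)\le C(|r|^p+1)$. Consider

$$v_t-\operatorname{div}\big(|\nabla u|^{m-2}\nabla u\big)=f,\quad v\in\alpha(u)\quad\text{in }\Omega\times(0,T),\qquad u|_{\partial\Omega}=0,\qquad v(0)=v_0. \tag{6.1}$$

Take $X=W_0^{1,m}(\Omega)$ with norm $\|\nabla u\|_{L^m}$, $V=L^p(\Omega)$, $g=0$, and

$$\varphi(u)=\frac1m\int_\Omega|\nabla u|^m\,\mathrm dx,\qquad\psi(u)=\int_\Omega\widehat\alpha(u)\,\mathrm dx .$$

Then (H0)–(H2) hold. The conjugates are $\varphi^*(w)=|w|_{X^*}^{m'}/m'$ and $\psi^*(w)=\int_\Omega\widehat\alpha^*(w)\,\mathrm dx$; see [12]. Theorem 2.4 gives the following.

**Corollary 6.1** (WED approximation of nonlinear diffusion). *In this setting, let $f\in L^{m'}(0,T;W^{-1,m'}(\Omega))$, and let $v_0\in L^{p'}(\Omega)$ satisfy $\widehat\alpha^*(v_0)\in L^1(\Omega)$. Along a subsequence, minimizers of $W_\varepsilon$ converge in the sense of Theorem 2.4 to a function $v$ that solves* (6.1) *with some $u\in L^m(0,T;W_0^{1,m}(\Omega))$.*

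Let $H$ denote the Heaviside graph. The corollary covers the Stefan problem $\alpha=\mathrm{id}+H$ when $2<m^*$, and the porous medium and fast diffusion equations $\alpha(r)=|r|^{p-2}r$ when $p<m^*$.

It also covers the Hele-Shaw problem $\alpha=H$, which is excluded in [5] because $\widehat\alpha(r)=\max\{r,0\}$ is not coercive. Here one can take $p=m$, and $\widehat\alpha^*$ is the indicator function of $[0,1]$. For measurable $v_0$ with $0\le v_0\le1$, a solution is thus obtained as a subsequential limit of minimizers of

$$\int_0^Te^{-t/\varepsilon}\,|f-v_t|_{W^{-1,m'}(\Omega)}^{m'}\,\mathrm dt\qquad\text{subject to}\quad 0\le v\le1,\quad v(0)=v_0 .$$

For $m=2$ the dual equation is a forced gradient flow in the Hilbert space $H^{-1}(\Omega)$; compare [16]. Corollary 6.1 applies to the Hele-Shaw problem for every $m\in(1,\infty)$.
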